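# Observer-Taught Learning: Sharp Worst-Case Limits of Total Disturbance Retraining over Convex Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Total disturbance retraining (TDR) refits a disturbance model to its own prediction plus the correction supplied by an extended state observer (ESO). This letter determines what repeating that step achieves in closed loop. We consider periodic references, least-squares fitting over a convex class of state-dependent models containing the true disturbance, and any observer bandwidth $\omega$ above a dimension-independent threshold. The worst-case long-run tracking error is zero if and only if the filter producing the labels satisfies a dissipation inequality and the regularity bound on the models extends to Lipschitz gradients. The ESO violates that inequality. For Lipschitz models its worst-case error is $\Theta(\omega^{-2})$, an order already reached after one round. Adding two observer residuals to the label, with the controller unchanged, improves this to $\Theta(\omega^{-6})$. With $\alpha$-Hölder gradients, $\alpha<1$, the corrected label gives $\Theta(\omega^{-3(2+\alpha)/(1-\alpha)})$. With Lipschitz gradients it gives exact tracking in the limit, without any excitation condition, and an error bound that covers unmodeled disturbances and inexact training.

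**Index Terms—** Machine learning for robot control, robust/adaptive control, extended state observer, retraining.

## I. INTRODUCTION

A robot that learns a disturbance model rarely has ground truth to learn from. A quadrotor near the ground, for instance, cannot measure the aerodynamic force acting on it. Residual learning infers that force from noisy accelerations [2]. An alternative takes the labels from an ESO [3], [4], whose estimates are smooth but limited by its bandwidth.

The Neural-ESO of Zhang *et al.* [1] follows the second route (see also [5]). A Lipschitz-bounded network predicts the disturbance and an ESO estimates what remains. Their sum is used for compensation, and in TDR it is also the label for the next network. The analysis in [1] concerns a fixed network, and one application of TDR is shown to help on hardware. This leaves open whether such a system can keep teaching itself until the bandwidth limit disappears. Two feedback effects make the question difficult: the labels contain the current model, and each new model moves the trajectory on which the next labels are collected.

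Control theory offers tools for the first effect. When the learned object is an unconstrained function of time, TDR is a form of iterative learning control [6]–[8], and the familiar condition on the label filter $Q$ is $|1-Q(j\nu)|<1$. An inequality of the same form is Ljung's positive-real condition for recursive identification [9]. Adaptive laws for linearly parameterized models also admit regret bounds [10]. These arguments measure progress in a signal or parameter norm. A full refit is a projection in a norm that moves with the trajectory, and it may change the model arbitrarily away from the data.

The second effect is studied in performative prediction. The convergence theorems for repeated risk minimization in [11]–[13] require either strong convexity in the parameters or feature distributions with a common support. Here the data of successive rounds lie on different curves. Moreover, $1-Q$ is never a strict contraction, because it tends to one at high frequency.

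We ask three research questions (RQs). *RQ1* (Which labels permit exact learning?) is answered by a frequency-domain inequality. *RQ2* (Is a Lipschitz bound enough?) has a negative answer with a sharp error floor. *RQ3* (What if the model class is wrong?) is answered by a comparison with the best model in hindsight.

Our results concern convex classes of state-dependent models, periodic references, and bandwidths above a fixed threshold. There are three contributions.

1. When the class contains the disturbance, we give a necessary and sufficient condition for TDR to have zero worst-case error. It covers all bandwidth-scaled, strictly proper rational label filters, causal or not.
2. In the same setting we prove the matching upper and lower bounds of Table I. For Lipschitz models, correcting the label has the same effect on the worst-case order as cubing the observer bandwidth.
3. For the corrected label and models with Lipschitz gradients, we bound the cumulative tracking error under unmodeled disturbances and inexact fitting.

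**TABLE I.** Order of the worst-case long-run root-mean-square (RMS) error in position and velocity.

| Label | Lipschitz models | $\alpha$-Hölder gradients, $0<\alpha<1$ | Lipschitz gradients |
|---|---|---|---|
| No learning | $\omega^{-1}$ | $\omega^{-1}$ | $\omega^{-1}$ |
| ESO label of [1] | $\omega^{-2}$ | $\omega^{-(2+\alpha)}$ | $\omega^{-3}$ |
| Corrected label (9) | $\omega^{-6}$ | $\omega^{-3(2+\alpha)/(1-\alpha)}$ | $0$ |

Section II describes the control loop. Section III defines the retraining scheme and states the main theorem. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. PRELIMINARIES

### A. System Dynamics and Control Law

As in [1], the plant is

$$\ddot q=F+Bu+f,\qquad q\in\mathbb R^n, \tag{1}$$

where $F$ and the invertible matrix $B$ are known and $f$ is the total disturbance. The state $z=(q,\dot q)$ is measured. Given a reference $z^\star=(q^\star,\dot q^\star)$, scalar gains $k_p,k_d>0$ and a model $h:\mathbb R^{2n}\to\mathbb R^n$, the input is chosen so that

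$$F+Bu=\ddot q^\star+k_p(q^\star-q)+k_d(\dot q^\star-\dot q)-h(z)-\hat r. \tag{2}$$

Here $\hat r$ estimates the residual $r=f-h(z)$. The network in [1] also receives a delayed control input. We omit that feature, and Remark 6 shows that it can destroy convergence.

### B. Extended State Observer

With $\tilde x_1=q-\hat x_1$ and $\tilde x_2=\dot q-\hat x_2$, the observer of [1] is

$$\begin{aligned}
\dot{\hat x}_1&=\hat x_2+3\omega\tilde x_1,\\
\dot{\hat x}_2&=F+Bu+h(z)+\hat r+3\omega^2\tilde x_1,\\
\dot{\hat r}&=\omega^3\tilde x_1 .
\end{aligned} \tag{3}$$

Subtracting (3) from (1) gives the transfer relations

$$\hat r=\frac{\omega^3}{(s+\omega)^3}\,r,\qquad \tilde x_1=\frac{s}{(s+\omega)^3}\,r,\qquad \tilde x_2=(s+3\omega)\tilde x_1. \tag{4}$$

Let $R(s)=(s^2+3s+3)/(s+1)^3$, so that $r-\hat r=(s/\omega)R(s/\omega)\,r$. The tracking error $e=z-z^\star$ then satisfies

$$e=Gr,\qquad G(s)=\frac1\omega P(s)R\Big(\frac s\omega\Big),\qquad P(s)=\frac{(s,\;s^2)^\top}{s^2+k_ds+k_p}. \tag{5}$$

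### C. Signal Norms

For $T$-periodic signals, $\langle x,x'\rangle=T^{-1}\int_0^Tx^\top x'\,dt$, and $\|x\|$ is the associated RMS norm. Filters act by multiplying the Fourier coefficients $x_\nu$, $\nu\in(2\pi/T)\mathbb Z$. For $i\in\{-1,0,1\}$ define

$$\|x\|_i^2=\sum_\nu(1+\nu^2/\omega^2)^i\,|x_\nu|^2 .$$

Thus $\|x\|_{-1}\le\|x\|\le\|x\|_1$ and $\|x\|_1^2=\|x\|^2+\omega^{-2}\|\dot x\|^2$. We also have the duality inequality $|\langle x,x'\rangle|\le\|x\|_{-1}\|x'\|_1$.

## III. THE PROPOSED RETRAINING SCHEME

### A. Data Collection and Label Filters

A *teacher* is a filter $Q(s)=Q_0(s/\omega)$, where $Q_0$ is real rational, strictly proper, has no imaginary-axis pole, and satisfies $Q_0(0)=1$. It is *causal* if $Q_0$ is stable. We write $S=1-Q$.

In round $k$, the model $h_k$ is deployed in (2)–(3) and one period $z_k$ of the periodic closed-loop solution is recorded. We call this a *lap*, and denote its residual and tracking error by $r_k$ and $e_k$. The labels and the next model are

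$$y_k=h_k(z_k)+Qr_k, \tag{6}$$

$$h_{k+1}\in\arg\min_{h\in\mathcal H}\|h(z_k)-y_k\|^2 . \tag{7}$$

No acceleration is needed in (6), since $r=\ddot q-F-Bu-h(z)$ and $sQ$ is proper. A *run* is any sequence in $\mathcal H$ satisfying (7). In particular, nothing is assumed about how the minimizer is selected away from the data.

A teacher is *dissipative* if, for some $\kappa\in(0,1]$,

$$|1-Q_0(j\nu)|^2\le1-\frac{\kappa}{1+\nu^2}\qquad\text{for all }\nu\in\mathbb R. \tag{8}$$

This implies $\|Sx\|^2\le\|x\|^2-\kappa\|x\|_{-1}^2$. A teacher is *peaking* if $|1-Q_0(j\nu)|\ge1$ for some real $\nu$. All other teachers are *marginal*.

The label $h(z)+\hat r$ of [1] corresponds to $Q_0=(s+1)^{-3}$. It is peaking, because

$$|1-Q_0(j\nu)|^2=1+\frac{6\nu^2-1}{(1+\nu^2)^3}.$$

Other pole placements do not help, as a consequence of Bode's waterbed effect [15]. If $Q_0$ is stable and $|1-Q_0|\le1$ on the imaginary axis, the maximum principle gives $\operatorname{Re}Q_0\ge0$ in the right half-plane. This is impossible when $Q_0\sim c_0s^{-m}$ with $m\ge2$. Hence every causal teacher of relative degree at least two is peaking.

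### B. The Corrected Label

We keep the controller and the observer, and record

$$y=h(z)+\hat r+\omega\tilde x_2-\omega^2\tilde x_1 . \tag{9}$$

By (4) and the identity $\omega^3+\omega s(s+3\omega)-\omega^2s=\omega(s+\omega)^2$, this is (6) with $Q_0=1/(s+1)$. That is the filter of the classical momentum observer [14], and it satisfies (8) with $\kappa=1$.

Noncausal teachers are available offline. The zero-phase filter $1/(1-s^2)$ is dissipative. The filter $1/(1-s^2)^3$, which applies the ESO filter forward and then backward, is marginal.

### C. Assumptions and Main Result

For $\alpha\in[0,1]$, let $\mathcal B_\alpha(L)$ be the set of $L$-Lipschitz maps $h$ with $|h(0)|\le L$ that, when $\alpha>0$, are differentiable and satisfy

$$|Dh(z)-Dh(z')|\le L|z-z'|^\alpha .$$

Thus $\alpha=0$ is a plain Lipschitz constraint, and $\alpha=1$ adds a curvature bound.

**Assumption 1.** The reference $q^\star$ is $T$-periodic and $C^3$. Its derivatives of orders $0$ to $3$ are bounded by $V\ge1$.

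**Assumption 2.** The model class $\mathcal H$ is a convex subset of $\mathcal B_\alpha(L)$.

**Assumption 3.** The disturbance is a function of the state, $f=f(z)$, and $f\in\mathcal H$.

*Remark 1.* Convexity refers to functions, not weights. Spectrally normalized ReLU networks of fixed depth and unrestricted width form a convex class. To realize $\lambda h+(1-\lambda)h'$, place the two networks in parallel and scale their input weights, hidden biases and output weights by $\sqrt\lambda$ and $\sqrt{1-\lambda}$. Frozen tanh features with a norm-bounded last layer give an example with $\alpha=1$. Minimizers in (7) exist whenever $\mathcal H$ is closed under locally uniform convergence. Approximate minimizers are treated in Theorem 2.

Throughout, $c$, $C$ and $\omega_0\ge1$ are positive constants depending only on $k_p,k_d,L,V,\alpha$ and $Q_0$. They do not depend on $n$, $T$, $\mathcal H$, $k$ or $\omega$. We always take $\omega\ge\omega_0$, and $\asymp$ means equality up to such constants.

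Define the worst-case long-run model error and tracking error by

$$\mathcal M(\omega)=\sup\,\limsup_{k\to\infty}\|r_k\|,\qquad
\mathcal E(\omega)=\sup\,\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}\|e_k\|^2\Big)^{1/2}. \tag{10}$$

The suprema range over all dimensions, references, classes, disturbances and runs satisfying Assumptions 1–3.

**Theorem 1 (Limits of Retraining).** *Fix a teacher and $\alpha\in[0,1]$. For every $\omega\ge\omega_0$:*

*(a) $\mathcal E(\omega)=0$ if and only if the teacher is dissipative and $\alpha=1$. The same holds for $\mathcal M(\omega)$.*

*(b) Set $\Omega=\omega$ if the teacher is peaking, and $\Omega=\omega^{3/(1-\alpha)}$ if it is dissipative and $\alpha<1$. In both cases,*

$$\mathcal M(\omega)\asymp\Omega^{-(1+\alpha)},\qquad \mathcal E(\omega)\asymp\Omega^{-(2+\alpha)}. \tag{11}$$

*All lower bounds hold already for $n=3$ and runs starting from $h_0=0$.*

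## IV. NONLINEAR CONVERGENCE ANALYSIS

The analysis has three parts. We first bound a single lap and a single refit. We then quantify the effect of moving the trajectory. Finally, we combine these estimates in Lyapunov functions defined over the rounds.

### A. Tracking Error Dynamics

**Lemma 1.** *For $i\in\{-1,0\}$,*

$$\begin{aligned}
\|Qx\|_{i+1}&\le C\|x\|_i, & \|Gx\|_{i+1}&\le C\omega^{-1}\|x\|_i,\\
\|sGx\|_\infty&\le C\|x\|_\infty, & \|Gx\|_\infty&\le C\omega^{-1}\|x\|_\infty .
\end{aligned} \tag{12}$$

*Let Assumption 1 hold and let $f,h\in\mathcal B_\alpha(L)$. The closed loop has a unique $T$-periodic solution, which attracts all solutions. On it, $z$, $\dot z$, $r$ and $\dot r$ are bounded by $C$, and*

$$\|\dot r\|\le2\Lambda\|r\|+C\Lambda^{-\alpha}\qquad(\Lambda>0), \tag{13}$$

$$\|r\|\le C(\Lambda/\omega)\|r\|_{-1}+\Lambda^{-1-\alpha}\qquad(\Lambda\ge\omega). \tag{14}$$

*Proof.* Both $|Q_0(j\nu)|$ and $|R(j\nu)|$ are at most $C(1+\nu^2)^{-1/2}$, and $P$ is stable and proper. This gives the first line of (12). The second follows from (5) and $sG=P(s)\,(1-\omega^3/(s+\omega)^3)$, because rescaling time does not change the $L^\infty$ gain of a stable filter.

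Put $g=f-h$. For large $\omega_0$, the map $r\mapsto g(z^\star+Gr)$ is a contraction with factor $1/2$ on continuous periodic signals. Its fixed point gives the periodic solution, and $\|r\|_\infty\le2\|g(z^\star)\|_\infty\le C$. The difference $\zeta$ of two state trajectories obeys the same gain bound up to a decaying free response. It is therefore bounded and satisfies $\limsup|\zeta|\le\frac12\limsup|\zeta|$, which proves attraction.

By (12), $z$ and $\dot z=\dot z^\star+sGr$ are bounded. Hence $\dot r$ is bounded, and so is $\ddot z=\ddot z^\star+sG\dot r$. It follows that

$$|\dot r(t)-\dot r(t')|\le C|t-t'|^\alpha .$$

For $\alpha>0$ this uses $\dot r=Dg(z)\dot z$, and for $\alpha=0$ it holds almost everywhere by boundedness. Comparing $\dot r(t)$ with $\Lambda(r(t+1/\Lambda)-r(t))$ gives (13).

For $\Lambda\ge\omega$, duality and (13) yield

$$\|r\|^2\le\|r\|_{-1}\|r\|_1\le C(\Lambda/\omega)\|r\|_{-1}\big(\|r\|+\Lambda^{-1-\alpha}\big).$$

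If $\|r\|\ge\Lambda^{-1-\alpha}$, dividing by $\|r\|$ gives (14). Otherwise (14) is immediate. ∎

### B. Retraining Error Dynamics

Consider a run under Assumptions 1–3. Put $g_k=f-h_k$, so that $r_k=g_k(z_k)$, and define

$$\begin{aligned}
b_k&=g_{k+1}(z_k), & p_k&=Sr_k-b_k, & \delta_k&=r_{k+1}-b_k,\\
D_k&=r_{k+1}-r_k, & \zeta_k&=z_{k+1}-z_k=GD_k, &&\\
A_k&=\|r_k\|_{-1}, & J_k&=\|D_k\|_{-1}. &&
\end{aligned}$$

Here $b_k$ is the new model's error on the old lap, and $p_k$ is its misfit to the labels. The term $\delta_k=g_{k+1}(z_{k+1})-g_{k+1}(z_k)$ is the change caused by deployment.

By (6), $f(z_k)-y_k=Sr_k$. Thus (7) holds exactly when $b_k$ is the projection of $Sr_k$ onto the convex set $\{g(z_k):g\in f-\mathcal H\}$. Equivalently,

$$\langle p_k,\;b_k-g(z_k)\rangle\ge0\qquad\text{for all }g\in f-\mathcal H. \tag{15}$$

**Lemma 2.** *For every teacher,*

$$\begin{gathered}
\|b_k\|\le\|Sr_k\|,\qquad \|p_k\|+\|D_k\|+A_{k+1}\le CA_k,\\
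\|\delta_k\|+\|\zeta_k\|\le CJ_k/\omega\le CA_k/\omega,\qquad \|\zeta_k\|_1+\|e_k\|\le CA_k/\omega .
\end{gathered} \tag{16}$$

*Proof.* Taking $g=0$ in (15) gives $\langle p_k,b_k\rangle\ge0$, and hence $\|b_k\|\le\|Sr_k\|$. Taking $g=g_k$ and using $p_k+(b_k-r_k)=-Qr_k$ gives

$$\|p_k\|^2+\|b_k-r_k\|^2\le\|Qr_k\|^2\le CA_k^2 .$$

Next, $\|\delta_k\|\le2L\|\zeta_k\|\le CJ_k/\omega\le\frac12\|D_k\|$. Since $D_k=(b_k-r_k)+\delta_k$, we obtain $\|D_k\|\le CA_k$. The other bounds follow from (12) and $A_{k+1}\le A_k+J_k$. ∎

### C. Coupling Between Model and Trajectory

A dissipative teacher removes $\kappa A_k^2$ from the squared model error in each round, while deployment adds about $2\langle r_k,\delta_k\rangle$. The Cauchy–Schwarz bound on this term involves $\|r_k\|$, which can be arbitrarily large compared with $A_k$. The next lemma shows how smoothness improves that bound.

**Lemma 3.** *Let $g\in\mathcal B_\alpha(2L)$, and let $z,z'$ be periodic with derivatives bounded by $C$. Put $\zeta=z'-z$ and $\delta=g(z')-g(z)$. For every signal $x$ and every $\Lambda>0$,*

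$$|\langle x,\delta\rangle|\le C\Lambda^{-\alpha}\|x\|\|\zeta\|+C\|x\|_{-1}\Big(\|\zeta\|_1+\frac{\Lambda^{1-\alpha}}{\omega}\|\zeta\|\Big). \tag{17}$$

*In particular, for $\alpha=1$,*

$$|\langle x,\delta\rangle|\le C\|x\|_{-1}\|\zeta\|_1 . \tag{18}$$

*Proof.* For $\alpha=0$ the first term of (17) suffices. For $\alpha>0$ write $\delta=M\zeta$, where

$$M(t)=\int_0^1Dg\big(z(t)+\lambda\zeta(t)\big)\,d\lambda .$$

Then $|M|\le2L$ and $|M(t)-M(t')|\le C|t-t'|^\alpha$. The moving average $M_\Lambda(t)=\Lambda\int_t^{t+1/\Lambda}M$ therefore satisfies

$$|M-M_\Lambda|\le C\Lambda^{-\alpha},\qquad|\dot M_\Lambda|\le C\Lambda^{1-\alpha}.$$

Bound $\langle x,(M-M_\Lambda)\zeta\rangle$ by Cauchy–Schwarz. Bound $\langle x,M_\Lambda\zeta\rangle$ by $\|x\|_{-1}\|M_\Lambda\zeta\|_1$ and use the product rule. This proves (17). Letting $\Lambda\to\infty$ gives (18). ∎

### D. Exact Convergence and Robustness

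The next theorem allows more than Theorem 1 requires. The disturbance in round $k$ may be any measurable periodic signal $f_k$ with $|f_k(t)|\le L(1+|z_k(t)|)$, and it may depend on the state and on earlier rounds.

The fit may also be inexact. We call $h_{k+1}\in\mathcal H$ an *$\varepsilon_k$-accurate fit*, with $\varepsilon_k\le1$, if $h_{k+1}(z_k)$ is within $\varepsilon_k$ of the projection of $y_k$ onto the closure of $\{h(z_k):h\in\mathcal H\}$. This covers label noise of RMS size $\varepsilon_k$, or a gap of $\varepsilon_k^2$ in the objective (7).

**Theorem 2 (Robust Convergence).** *Let Assumptions 1 and 2 hold with $\alpha=1$, let the teacher be dissipative, and let the fits be $\varepsilon_k$-accurate. For every $h^\circ\in\mathcal H$ and every $K\ge0$,*

$$\sum_{k=0}^K\|e_k\|^2\le\frac C{\omega^2}\Big(\|(h^\circ-h_0)(z_0)\|^2+\sum_{k=0}^K\|f_k-h^\circ(z_k)\|^2+\sum_{k<K}\varepsilon_k\Big). \tag{19}$$

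*If Assumption 3 holds and the fits are exact, then $\sum_k\|e_k\|^2\le C\|r_0\|^2/\omega^2$. Moreover, $\|r_k\|$ is nonincreasing, and $\|r_k\|\le C/k$ and $\|e_k\|\le C/(\omega k)$ for $k\ge1$.*

*Proof.* In this proof, define $g_k=h^\circ-h_k$ and $r_k=g_k(z_k)$, with $b_k,\delta_k,D_k,A_k$ as before. Put $d_k=f_k-h^\circ(z_k)$. The residual driving the loop is now $r_k+d_k$. The growth condition and (12) give

$$\|r_k+d_k\|_\infty\le C+C\omega^{-1}\|r_k+d_k\|_\infty .$$

Hence $z_k$, $\dot z_k$ and $b_k$ are bounded by $C$.

**1. Refit.** Let $b_k^*$ be the projection of $h^\circ(z_k)-y_k=Sr_k-Qd_k$ onto the closure of $\{(h^\circ-h)(z_k):h\in\mathcal H\}$. This convex set contains $0$ and $r_k$, so

$$\|b_k^*\|\le\|Sr_k-Qd_k\|,\qquad\|b_k^*-r_k\|\le\|Q(r_k+d_k)\|.$$

By duality and (12),

$$|\langle Sr_k,Qd_k\rangle|\le|\langle r_k,Qd_k\rangle|+\|Qr_k\|\|Qd_k\|\le CA_k\|d_k\|.$$

Since $\|b_k-b_k^*\|\le\varepsilon_k$, inequality (8) yields

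$$\|b_k\|^2\le\|r_k\|^2-\kappa A_k^2+C\big(A_k\|d_k\|+\|d_k\|^2+\varepsilon_k\big).$$

**2. Deployment.** Put $X_k=A_k+\|d_k\|+\|d_{k+1}\|+\varepsilon_k$. The trajectory moves by $\zeta_k=G(D_k+d_{k+1}-d_k)$. Therefore

$$\|D_k\|\le CX_k+2L\|\zeta_k\|,\qquad\|\zeta_k\|_1\le C(\|D_k\|+X_k)/\omega .$$

For large $\omega_0$ these imply $\|D_k\|+A_{k+1}\le CX_k$ and $\|\zeta_k\|_1\le CX_k/\omega$. By (18),

$$\|r_{k+1}\|^2-\|b_k\|^2\le2\langle r_{k+1},\delta_k\rangle\le CX_k^2/\omega .$$

**3. Summation.** Combining the two steps with Young's inequality gives

$$\|r_{k+1}\|^2\le\|r_k\|^2-\tfrac\kappa2A_k^2+C\big(\|d_k\|^2+\|d_{k+1}\|^2+\varepsilon_k\big). \tag{20}$$

Sum over $k<K$, and use $A_K\le\|r_K\|$ and $\|e_k\|\le C(A_k+\|d_k\|)/\omega$. This proves (19).

For the last assertions take $h^\circ=f$, so that $d_k=0$ and $\varepsilon_k=0$. Monotonicity follows from (20). If $r_k\ne0$, apply (14) with $\Lambda=\omega\max\{1,(2/\|r_k\|)^{1/2}\}$ to get $A_k^2\ge c\|r_k\|^3$. Then (20) gives $\|r_{k+1}\|^2\le\|r_k\|^2(1-c\|r_k\|)$. Consequently $\|r_{k+1}\|^{-1}\ge\|r_k\|^{-1}+c/2$, and the rates follow. ∎

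*Remark 2.* A single run satisfies (19) for all comparators at once. If $0\in\mathcal H$, the choice $h^\circ=0$ recovers the $O(1/\omega)$ disturbance gain of the ESO without learning. The best $h^\circ$ applies that gain only to the part of the disturbance that the class cannot explain. After a domain shift, the bound can be restarted with a new comparator at an additive cost of $C/\omega^2$.

*Remark 3.* For a causal dissipative teacher, (19) also holds for nonperiodic flights on $[0,T]$, such as landings. Assume $T\ge1/\omega$, and start each flight with $e$, $\tilde x_1$, $\tilde x_2$, $\hat r$ and the teacher's state at zero. Compute $\|x\|_1$ on $[0,T]$, and compute $\|x\|_{-1}$ from the Fourier transform of the extension of $x$ by zero. Then (12) and the dissipation inequality hold by causality. Duality holds up to an absolute constant, by extending $x'$ beyond each endpoint with exponential decay at rate $\omega$. Finally, (18) holds because $M$ is Lipschitz. The proof of (19) uses no other consequence of periodicity.

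### E. Composite Lyapunov Proof of the Upper Bounds

**Theorem 3 (Upper Bounds).** *Let Assumptions 1–3 hold.*

*(a) For every teacher,*

$$\|r_{k+1}\|\le\tfrac12\|r_k\|+C\omega^{-1-\alpha},\qquad\|e_k\|\le C\|r_k\|/\omega. \tag{21}$$

*(b) If the teacher is dissipative and $\alpha<1$, then with $\Omega=\omega^{3/(1-\alpha)}$,*

$$\|r_k\|^2\le C\omega^2\exp\Big(-\frac{ck\omega^2}{\Omega^2}\Big)+C\Omega^{-2-2\alpha},\qquad
\frac1K\sum_{k<K}\|e_k\|^2\le\frac CK+C\Omega^{-4-2\alpha}.$$

*Proof.* (a) Since $|1-Q_0(j\nu)|\le C|\nu|$, Lemma 2 gives

$$\|r_{k+1}\|\le\|Sr_k\|+\|\delta_k\|\le C(\|\dot r_k\|+\|r_k\|)/\omega .$$

Apply (13) with $\Lambda$ a sufficiently small fixed multiple of $\omega$. The bound on $e_k$ is contained in (16).

(b) Let $\theta\in(0,1]$ be a parameter to be fixed below, and assume $\theta\omega^2\ge1$. Define $\Lambda$ and $\Phi$ by

$$\Lambda^{1-\alpha}=\theta\omega^3,\qquad\Phi=\omega\Lambda^{-2-\alpha}.$$

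Then $\Lambda/\omega\ge\theta\omega^2\ge1$, and (14) gives $\|r_k\|\le C(\Lambda/\omega)(A_k+\Phi)$. The constants in Steps 1 and 2 do not depend on $\theta$.

**1. Model-error subsystem.** By (8) and (16),

$$\|r_{k+1}\|^2\le\|b_k\|^2+2\langle r_{k+1},\delta_k\rangle\le\|r_k\|^2-\kappa A_k^2+2\langle r_k,\delta_k\rangle+CA_k^2/\omega .$$

Insert (16) and the preceding bound on $\|r_k\|$ into (17). Since $\Lambda^{1-\alpha}\omega^{-2}=\theta\omega$,

$$|\langle r_k,\delta_k\rangle|\le C\theta(A_k+\Phi)\,\omega J_k+CA_k^2/\omega .$$

Young's inequality now gives

$$\|r_{k+1}\|^2\le\|r_k\|^2-\Big(\kappa-C\theta-\frac C\omega\Big)A_k^2+\frac{\kappa\theta}2\omega^2J_k^2+C\Phi^2. \tag{22}$$

**2. Increment subsystem.** We adapt the standard fact that the increments of a nonexpansive iteration do not grow [16] to projections taken on two different laps.

Use (15) in round $k$ with $g=g_{k+2}$, and in round $k+1$ with $g=g_{k+1}$. The signal $g_{k+2}(z_k)$ is within $2L\|\zeta_k\|$ of $b_{k+1}$, and $g_{k+1}(z_{k+1})$ is within $2L\|\zeta_k\|$ of $b_k$. Adding the two inequalities gives

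$$\langle p_{k+1}-p_k,\;b_{k+1}-b_k\rangle\ge-2L(\|p_k\|+\|p_{k+1}\|)\|\zeta_k\|\ge-CA_kJ_k/\omega .$$

Because $SD_k=(b_{k+1}-b_k)+(p_{k+1}-p_k)$, inequality (8) yields

$$\|b_{k+1}-b_k\|^2\le\|D_k\|^2-\kappa J_k^2+CA_kJ_k/\omega .$$

Also $D_{k+1}=(b_{k+1}-b_k)+(\delta_{k+1}-\delta_k)$, and $\|D_{k+1}\|\le CA_{k+1}\le CA_k$. Hence

$$\begin{aligned}
\|D_{k+1}\|^2&\le\|b_{k+1}-b_k\|^2+2\|D_{k+1}\|\,\|\delta_{k+1}-\delta_k\|\\
&\le\|D_k\|^2-\kappa J_k^2+CA_k(J_k+J_{k+1})/\omega .
\end{aligned}$$

The last term is at most $\frac\kappa4(J_k^2+J_{k+1}^2)+CA_k^2/\omega^2$. Therefore $W_k=\|D_k\|^2-\frac\kappa4J_k^2$ satisfies $0\le W_k\le CA_k^2$ and

$$W_{k+1}\le W_k-\tfrac\kappa2J_k^2+CA_k^2/\omega^2 . \tag{23}$$

**3. Composite system.** Set $U_k=\|r_k\|^2+\theta\omega^2W_k$. The terms in $J_k^2$ cancel between (22) and (23). Fix $\theta$ small, and then $\omega_0$ large, to obtain

$$U_{k+1}\le U_k-\tfrac\kappa2A_k^2+C\Phi^2. \tag{24}$$

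Now $\Lambda\asymp\Omega$ and $U_0\le C\omega^2$. Summing (24) and using $\|e_k\|\le CA_k/\omega$ gives the tracking bound.

Finally, $\theta\omega^2\le(\Lambda/\omega)^2$ implies $U_k\le C(\Lambda/\omega)^2(A_k^2+\Phi^2)$. Thus (24) gives

$$U_{k+1}\le(1-c\omega^2/\Lambda^2)U_k+C\Phi^2 .$$

Iterating proves the bound on $\|r_k\|^2$. ∎

*Remark 4.* For $\alpha=0$, the first display in the proof gives $\|r_1\|\le C/\omega$, and hence $\|e_1\|\le C/\omega^2$. One round thus gains a full power of the bandwidth with any teacher, which is consistent with the improvement measured in [1]. Section V shows that further rounds with the ESO label gain nothing in the worst-case order.

## V. WORST-CASE SCENARIOS

### A. Common Setup

All scenarios use a vehicle that flies a horizontal circle and is disturbed only vertically. Take $n=3$ and $q^\star=(\cos\gamma t,\sin\gamma t,0)$, with $\gamma=1$ unless stated otherwise. Disturbances and models have only a third component, so we treat them as scalar.

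On every lap the horizontal motion follows the reference exactly. The polar angle $\varphi$ of $(q_1,q_2)$ therefore equals $\gamma t$. The vertical state $\xi=(q_3,\dot q_3)$ equals $Gr$, and $|\xi|\le1$ by Lemma 1.

Fix a smooth, compactly supported function $\chi$ on $\mathbb R^6$ that vanishes near $q_1=q_2=0$ and equals one on $\{q_1^2+q_2^2=1,\ |z|\le2\}$. Then $\chi=1$ on every lap.

We check regularity with the following implication, valid for $N\ge1$:

$$\|D^ig\|_\infty\le KN^{i-1-\alpha}\quad(i=0,1,2)\quad\Longrightarrow\quad g\in\mathcal B_\alpha(2K). \tag{25}$$

Indeed, $|Dg(z)-Dg(z')|\le KN^{-\alpha}\min\{2,N|z-z'|\}\le2K|z-z'|^\alpha$.

To produce a run, it suffices to find a convex set $\mathcal G\subset\mathcal B_\alpha(L/2)$ containing $0$, and a sequence $g_k\in\mathcal G$ satisfying (15) for all $g\in\mathcal G$. The choices

$$f=g_0,\qquad\mathcal H=g_0-\mathcal G,\qquad h_k=g_0-g_k$$

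then give a run with $h_0=0$. Below, $\tau\in(0,1]$ is a small constant independent of $\omega$.

Without learning, the disturbance $f=\tau\chi\cos\varphi$ gives $\|e\|\asymp1/\omega$ by (5). Together with Lemma 1, this proves the first row of Table I.

### B. Scenario 1: A Peaking Teacher Amplifies Its Own Error

**Proposition 1.** *For a peaking teacher, $\mathcal M(\omega)\ge c\omega^{-1-\alpha}$ and $\mathcal E(\omega)\ge c\omega^{-2-\alpha}$.*

*Proof.* Choose $\nu_0>0$ with $|1-Q_0(j\nu_0)|\ge1$. Put $N=\lceil\nu_0\omega\rceil$, $\gamma=\nu_0\omega/N$ and

$$\mathcal G=\big\{\chi\operatorname{Re}(\vartheta\,\mathrm e^{jN\varphi}):\ \vartheta\in\mathbb C,\ |\vartheta|\le\tau N^{-1-\alpha}\big\}.$$

By (25), this class is admissible for small $\tau$. Retraining multiplies $\vartheta$ by $1-Q_0(j\nu_0)$ and projects the result onto the disk. A run starting on the boundary of the disk stays there, so $\|r_k\|\asymp\omega^{-1-\alpha}$. Since $R$ has no imaginary-axis zero, $|G(j\nu_0\omega)|\ge c/\omega$, which gives the tracking bound. ∎

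For the ESO one can take $|1-Q_0(j\nu_0)|>1$. Then every nonzero initial $\vartheta$, however small, grows to the boundary. A similar amplification occurs over the whole Lipschitz ball, regardless of which minimizers are selected.

**Proposition 2.** *Suppose $\sup_\nu|1-Q_0(j\nu)|>1$, and let $\mathcal H$ consist of all vertical models in $\mathcal B_0(L)$. There is $f\in\mathcal H$ such that every run from $h_0=0$ has $\|e_0\|\le\exp(-c\omega)$, but $\|e_k\|\ge c\omega^{-2}$ for some $k\le\omega$.*

*Proof.* Let the positive integer $N$ maximize $|S(jN)|$, and call the maximum $\sigma$. For large $\omega$ we have $\sigma\ge1+c$ and $N\asymp\omega$. Take $f=\varepsilon\chi\cos N\varphi$, with $\varepsilon$ chosen below, and let $\Pi$ be the projection onto frequency $N$.

For small $\tau$, the functions $\tau N^{-1}\chi\cos(N\varphi+\phi)$ belong to $f-\mathcal H$ for every phase $\phi$. Testing (15) with them gives

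$$\|\Pi p_k\|\le C\omega\langle p_k,b_k\rangle\le C\omega\|r_k\|^2 .$$

By (16), $\|r_{k+1}\|\le(\sigma+C/\omega)\|r_k\|$. Hence $\|r_k\|\le C\varepsilon\sigma^k$ for $k\le\omega$. Since $r_{k+1}=Sr_k-p_k+\delta_k$,

$$\|\Pi r_{k+1}\|\ge\sigma\|\Pi r_k\|-C\|r_k\|/\omega-C\omega\|r_k\|^2 .$$

Dividing by $\varepsilon\sigma^{k+1}$ and summing gives

$$\frac{\|\Pi r_k\|}{\varepsilon\sigma^k}\ge\frac1{\sqrt2}-\frac{Ck}\omega-C\omega\varepsilon\sigma^k\qquad(k\le\omega).$$

Choose $k=\lfloor c_1\omega\rfloor$ and $\varepsilon=c_1\omega^{-1}\sigma^{-k}$, with $c_1$ small. Then $\varepsilon$ is exponentially small in $\omega$, while $\|\Pi r_k\|\ge c/\omega$. The claim follows from $|G(jN)|\asymp1/\omega$. ∎

### C. Scenario 2: A Two-Cycle Sustained by Deployment

The next construction applies even when the teacher reduces the error at every frequency. Two models alternate, and the small change of trajectory caused by each deployment restores the error that the refit removed. Two-cycles of repeated risk minimization also appear in [11], [12]. Here the cycle must be generated by the loop (5), in a class containing the truth, at the scale of Theorem 3.

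**Proposition 3.** *Let $m\in\{1,2\}$ with $m>\alpha$. Suppose $|\operatorname{Re}Q_0(j\nu)|\le C_1\nu^{-2m}$ for $\nu\ge1$. Then, for some $N\asymp\omega^{(m+2)/(m-\alpha)}$, there is a run with $\|r_k\|\ge cN^{-1-\alpha}$ and $\|e_k\|\ge cN^{-2-\alpha}$ for all $k$.*

*Proof.* Until $\tau$ is fixed in Step 3, the constants do not depend on it.

**1. Two laps.** Set

$$\begin{gathered}
N=\big\lceil(\omega^{m+2}/\tau^2)^{1/(m-\alpha)}\big\rceil,\qquad\eta=(\omega/N)^m,\qquad a=\tau N^{-1-\alpha},\\
\ell=\tau/\omega,\qquad\mu=(C_1+4)\eta^2,\qquad\lambda=16\ell^2 .
\end{gathered}$$

Then $N\ge\omega$ and

$$\eta\le\ell^2N^{-\alpha}. \tag{26}$$

Define three mutually orthogonal signals

$$H=\sqrt2\,a\cos Nt,\qquad Z=a\eta,\qquad Y=\sqrt2\,\ell a\eta\cos t,$$

and put $r_\pm=H+Z\pm Y$ and $\xi_\pm=Gr_\pm$.

The two entries of $GY$ are a sinusoid of unit frequency and its derivative. Hence $\xi_+-\xi_-=\varrho\,v(t)$, where $v$ is a unit vector rotating at unit speed and $\varrho$ is a constant. By (5), $\varrho\asymp\ell a\eta/\omega$. In particular, $N\varrho\le1$.

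**2. Two models.** Let $\psi$ be a fixed smooth, compactly supported function with $\psi(w)=w$ on $[-1,1]$. Define

$$w_\pm(z)=\mp v(\varphi)^\top\big(\xi-\xi_\pm(\varphi)\big),$$

$$g_\pm=\chi H(\varphi)\Big(1-\mu\frac{\psi(Nw_\pm)}{N\varrho}\Big)+\chi\Big[Z\Big(1-\lambda\frac{w_\pm}\varrho\Big)\pm Y(\varphi)\Big]. \tag{27}$$

Let $z_\pm$ be the trajectory that follows the circle with vertical state $\xi_\pm$. Then $w_\pm=0$ on $z_\pm$, and $w_\pm=\varrho$ on $z_\mp$. Consequently,

$$g_\pm(z_\pm)=r_\pm,\qquad g_\pm(z_\mp)=(1-\mu)H+(1-\lambda)Z\pm Y. \tag{28}$$

**3. Regularity.** Since $|G(jN)|\le C/N$ and $aN\le1$, the derivatives of $\xi_\pm$ up to order two are bounded by $C$. The same is then true of $w_\pm$ on the support of $\chi$. Moreover, by (26),

$$\frac{\mu a}\varrho\le\frac{C\eta\omega}\ell\le C\tau N^{-\alpha},\qquad\frac{\lambda Z}\varrho\le C\ell\omega=C\tau .$$

The first summand of (27) thus has amplitude at most $C\tau N^{-1-\alpha}$, and each of its first two derivatives costs a factor of at most $CN$. It satisfies the hypothesis of (25) with $K=C\tau$. The second summand satisfies that hypothesis with $N$ replaced by $1$ and $K=C\tau$.

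Fix $\tau$ so small that $\mathcal G=\operatorname{conv}\{0,g_+,g_-\}\subset\mathcal B_\alpha(L/2)$. By (28) and the uniqueness in Lemma 1, the model error $g_\pm$ produces the lap $z_\pm$.

**4. Optimality.** We show that the refit on $z_+$ selects $g_-$. Put $b=g_-(z_+)$. Since $SZ=0$,

$$p=Sr_+-b=(\mu-Q)H-(1-\lambda)Z+(1+S)Y,\qquad b-r_+=-\mu H-\lambda Z-2Y .$$

Let $\mu'=(\mu-\operatorname{Re}Q(jN))/\eta^2$, which lies in $[4,2C_1+4]$ by hypothesis. Let $\sigma=1+\operatorname{Re}S(j)$. For large $\omega$ we have $\sigma\in[0,2]$ and $\mu,\lambda\le\frac12$. Also $\mu\le C\ell^4$ by (26). Orthogonality gives

$$\frac{\langle p,b\rangle}{(a\eta)^2}=\mu'(1-\mu)-(1-\lambda)^2-\sigma\ell^2\ge1-2\ell^2>0,$$

$$\frac{\langle p,b-r_+\rangle}{(a\eta)^2}=-\mu\mu'+\lambda(1-\lambda)-2\sigma\ell^2\ge4\ell^2-C\ell^4>0 .$$

These are the inequalities (15) at the vertices $0$ and $g_+$, and at $g_-$ equality holds. Since (15) is affine in $g$, it holds on all of $\mathcal G$. The minimizer is unique, because $r_+$ and $b$ are linearly independent.

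Replacing $Y$ by $-Y$ shows that the refit on $z_-$ selects $g_+$. The run therefore alternates forever. Along it, $\|r_k\|\ge\|H\|=a$ and $\|e_k\|\ge\|GH\|\ge ca/N$. ∎

### D. Scenario 3: Marginal Teachers

**Proposition 4.** *For a marginal teacher and $\alpha=1$, both $\mathcal M(\omega)$ and $\mathcal E(\omega)$ are positive.*

*Proof.* The function

$$1-|1-Q_0(j\nu)|^2=2\operatorname{Re}Q_0(j\nu)-|Q_0(j\nu)|^2$$

is positive, even and rational, and it vanishes at infinity. If it were of exact order $\nu^{-2}$, then (8) would hold. It is therefore $O(\nu^{-4})$. If $Q_0$ has relative degree at least two, it follows that $\operatorname{Re}Q_0(j\nu)=O(\nu^{-4})$, and Proposition 3 applies with $m=2$.

Otherwise $Q_0\sim c_0/s$ with $c_0\ne0$. Fix $\omega$, let $N$ be an integer, and let $\Gamma$ be the velocity entry of $G(jN)$. As $N\to\infty$, we have $\Gamma\sim1/(jN)$ and $\operatorname{Re}(Q(jN)\bar\Gamma)\sim c_0\omega/N^2$. Hence

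$$\beta=\frac{1-|S(jN)|^2}{2\operatorname{Re}(Q(jN)\bar\Gamma)}\longrightarrow0 . \tag{29}$$

Expanding the squares shows that $|S(jN)-\beta\Gamma|=|1-\beta\Gamma|$. Define

$$g_k=\chi\big[\operatorname{Re}(\vartheta_k\mathrm e^{jN\varphi})+\beta\dot q_3\big],\qquad\vartheta_{k+1}=\frac{S(jN)-\beta\Gamma}{1-\beta\Gamma}\,\vartheta_k .$$

Then $|\vartheta_k|$ is constant. Take $N$ large and then $\vartheta_0\ne0$ small, so that the convex hull $\mathcal G$ of $0$ and the $g_k$ lies in $\mathcal B_1(L/2)$.

The residual $r_k$ is a sinusoid with phasor $\vartheta_k/(1-\beta\Gamma)$. The signal $g_{k+1}(z_k)$ has phasor

$$\vartheta_{k+1}+\frac{\beta\Gamma\vartheta_k}{1-\beta\Gamma}=\frac{S(jN)\vartheta_k}{1-\beta\Gamma}.$$

Thus $p_k=0$ and (15) holds. Along this run, $\|r_k\|$ and $\|e_k\|$ are positive constants. ∎

### E. Proof of Theorem 1

The upper bounds in (11) follow from Theorem 3. The lower bounds for peaking teachers are Proposition 1.

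For any teacher, $\operatorname{Re}Q_0(j\nu)$ is an even rational function that vanishes at infinity, so it is $O(\nu^{-2})$. Proposition 3 with $m=1$ therefore applies to every teacher when $\alpha<1$, with $N\asymp\omega^{3/(1-\alpha)}$. This completes part (b).

In part (a), sufficiency follows from Theorem 2. For necessity, Proposition 3 excludes $\alpha<1$, Proposition 1 excludes peaking teachers, and Proposition 4 excludes marginal teachers. ∎

*Remark 5 (Design guideline).* Since Proposition 3 applies to every teacher, none has a better worst-case order than (9). A guarantee of exact tracking over all admissible classes needs both a dissipative label and a curvature bound. The lower bounds are worst-case over classes, so a particular ReLU class may do better.

*Remark 6.* Suppose the model may also depend on $u_3(t-T_s)$, with $0<T_s\le1$. Take $F=0$, $B=I$ and $f=0$, so that $u_3=\ddot q_3$. Repeat the last construction with $h_k=-g_k$ and with this feature in place of $\dot q_3$. Now $\Gamma\sim\mathrm e^{-jNT_s}$. For any teacher of relative degree one, the numerator of (29) is $O(N^{-2})$. The denominator has exact order $1/N$ along the infinitely many integers with $|\sin NT_s|\ge\frac12$. Thus $\beta\to0$ along these integers, and an arbitrarily weak dependence on the delayed input permits a nonconvergent run, even with the label (9).

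## VI. CONCLUSION

This letter characterized when retraining on an observer's own estimates removes the tracking error, for convex classes of state-dependent models that contain the disturbance, periodic references, and sufficiently large fixed bandwidth. The worst-case error vanishes exactly when the label filter is dissipative and the models are required to have Lipschitz gradients. Under a Lipschitz bound alone, the sharp floor is $\omega^{-2}$ for the ESO label and $\omega^{-6}$ for a corrected label built from signals already in the loop. The analysis is in continuous time, treats noise only as a perturbation of the labels, and includes no hardware experiments. Nonconvex training at fixed width and sensor noise inside the feedback loop are not covered.
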